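# Influence-Optimistic Upper Bounds for Multiagent Planning: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliehoek, Spaan and Witwicki bound the optimal value of a large factored Dec-POMDP by a sum of *influence-optimistic* values of small sub-problems. Their proof passes through influence-augmented models, and so relies on the theorem that influence-based abstraction loses no value. We prove the same result in the original model, without abstraction or belief updates. Each of their three recursions satisfies the same one-step inequality for every value of the influence sources. Summing this inequality over the stages gives the bound. We also recover their statement for arbitrary influences and beliefs, and correct an ordering stated for two of the bounds.

## 1. Introduction

The decentralized partially observable Markov decision process (Dec-POMDP) models a team whose members act on private, noisy information. Even approximate planning is intractable in this model [12], so large instances are solved heuristically. Judging such a solution calls for an upper bound on the optimal value.

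Oliehoek, Spaan and Witwicki [8, 9] supply such bounds for factored Dec-POMDPs. They distribute the rewards over sub-problems and evaluate each one as if its surroundings were as helpful as possible. There are three versions of this evaluation: IO-Q-MMDP, IO-Q-MPOMDP and IO-Q-Dec-POMDP. Their main result is that each version bounds the local reward of every joint policy, so that the sum over sub-problems bounds the optimal value.

The proof in [8], the only one we know of, has four layers:

1. The outside world is summarized by an influence conditioned on a d-separating set. The resulting augmented model preserves best-response values, by a multiagent extension of the losslessness theorem of [10, 11].
2. The augmented model is relaxed to a fully observable or centralized one, or is converted to a plan-time POMDP.
3. Inductions compare its value functions with the optimistic ones.
4. In the partially observable cases, the comparison is lifted from vectors to beliefs.

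We replace these layers by one telescoping sum. The abstraction serves to determine the *distribution* of the influence sources. But the optimistic recursions give an inequality for *each value* of the sources, so their distribution is never needed. The assumptions and the bounds stay the same, and the proof uses only elementary conditional expectation.

Sections 2 and 3 set up the model and its sub-problems. Section 4 proves the local bounds and Section 5 the global one. Section 6 compares the bounds, Section 7 discusses earlier work, and Section 8 closes.

## 2. Background

**Definition 1.** A *factored Dec-POMDP* consists of:

- finitely many agents, each with finite sets of actions and observations;
- finitely many finite-valued state factors, with initial distribution $b^0$;
- a two-stage dynamic Bayesian network, with a conditional probability table (CPT) for each next-stage factor and each agent's observation;
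- local reward functions $R^l$, each depending on some current factors, actions and next-stage factors, whose sum is the team reward.

The process runs for stages $t=0,\dots,h-1$. A joint policy $\pi$ maps each agent's own observation history to an action of that agent. Its value $V(\pi)$ is the expected total reward, and $\pi^*$ denotes a maximizer.

## 3. Sub-Problems and Influences

### 3.1 Sub-Problems

**Definition 2** ([8]). A *sub-problem* (SP) $c$ is a choice of some agents, some state factors and some reward functions, which are called *modeled*.

For a fixed SP, let $x$, $a$ and $o$ denote the values of the modeled factors, the modeled agents' actions and their observations. We also write $b^0$ for the initial marginal on $x$. The *influence sources* $u$ are the non-modeled current-stage factors and actions that are parents of modeled next-stage factors. We write $u^t$ for the sources acting on the transition out of stage $t$; in [8] they carry the index $t+1$.

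Let $\omega$ denote a sequence of local joint observations, $|\omega|$ its length, and $\omega o$ its extension by $o$. The history at stage $t$ is $\omega^t=(o^1,\dots,o^t)$, with $\omega^0=\emptyset$. A *local policy* $\sigma$ assigns a local joint action to each $\omega$ with $|\omega|<h$. It is *decentralized* if each agent's action depends only on that agent's observations.

### 3.2 Structural Assumptions

As in [8, Sections 3.1–3.2], the outside world enters an SP only through $u$. The local transition model has the form $T_c(x'|x,a,u)$, the observation model has the form $O_c(o|a,x')$, and the modeled rewards sum to a function $R_c(x,a,x')$. Different SPs may share agents and factors. We abbreviate

$$
P_u(x',o|x,a)=T_c(x'|x,a,u)\,O_c(o|a,x'),\qquad
r_u(x,a)=\sum_{x'}T_c(x'|x,a,u)\,R_c(x,a,x').
$$

### 3.3 The Local Process

Run the *whole* system under a joint policy $\pi$. Let $\sigma$ be its restriction to the modeled agents, so that $a^t=\sigma(\omega^t)$. Then

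$$
\Pr(x^{t+1}=x',\,o^{t+1}=o\mid x^t,\omega^t,u^t)=P_{u^t}(x',o\,|\,x^t,\sigma(\omega^t)). \tag{1}
$$

To see this, condition on the entire history of the system, up to and including all stage-$t$ actions. The CPTs then give the right-hand side. That expression depends on the history only through $(x^t,\omega^t,u^t)$, so conditioning on this triple alone gives the same answer.

Equation (1) is all we use about the full system. It allows $u^t$ to depend on the past in any way, including through feedback from the SP itself.

## 4. Local Upper Bounds

Let $V_c(\pi)=\mathbf E\sum_{t<h}R_c(x^t,a^t,x^{t+1})$ be the reward that $\pi$ earns in SP $c$.

**Definition 3** ([8]). The *locally-optimal value* is $V_c^{LO}=\max_\pi V_c(\pi)$, where the maximum is over the policies of all agents, modeled or not.

We bound it using the following notion.

**Definition 4.** A *certificate* for a local policy $\sigma$ is a family of vectors $W_\omega$ over local states such that $W_\omega=0$ when $|\omega|=h$ and, when $|\omega|<h$ and $a=\sigma(\omega)$,

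$$
W_\omega(x)\;\ge\; r_u(x,a)+\sum_o\sum_{x'}P_u(x',o|x,a)\,W_{\omega o}(x')\qquad\text{for all }x,u. \tag{2}
$$

**Lemma 1.** *Let $W$ be a certificate for $\sigma$. In any process that satisfies (1), with $a^t=\sigma(\omega^t)$ and $x^0\sim b$, the expected total local reward is at most $b\cdot W_\emptyset$.*

*Proof.* Evaluate (2) at $(x^t,\omega^t,u^t)$ and take expectations. By (1),

$$
\mathbf E\,W_{\omega^t}(x^t)\;\ge\;\mathbf E\,R_c(x^t,a^t,x^{t+1})+\mathbf E\,W_{\omega^{t+1}}(x^{t+1}).
$$

Sum over $t=0,\dots,h-1$. The $W$ terms telescope, the first being $b\cdot W_\emptyset$ and the last being $0$. ∎

For Sections 4.1–4.3, fix a joint policy attaining $V_c^{LO}$ and let $\sigma$ be its restriction to the modeled agents. By Lemma 1,

$$
V_c^{LO}\le b^0\cdot W_\emptyset\qquad\text{for every certificate }W\text{ for }\sigma. \tag{3}
$$

It remains to read off a certificate from the definition of each bound.

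### 4.1 The Q-MMDP Bound

IO-Q-MMDP [8, Eq. (6)] starts from $Q^h=0$ and computes

$$
Q^t(x,a)=\max_u\Big[r_u(x,a)+\sum_{x'}T_c(x'|x,a,u)\max_{a'}Q^{t+1}(x',a')\Big]. \tag{4}
$$

The bound is $\hat V_c^M=\max_a\, b^0\cdot Q^0(\cdot,a)$.

**Theorem 1.** $V_c^{LO}\le\hat V_c^M$.

*Proof.* For $|\omega|=t<h$, put $W_\omega(x)=Q^t(x,\sigma(\omega))$. We have $W_{\omega o}(x')\le\max_{a'}Q^{t+1}(x',a')$, and summing $P_u$ over $o$ gives $T_c$. So the right-hand side of (2) is at most the bracket in (4), which is at most $W_\omega(x)$. By (3), $V_c^{LO}\le b^0\cdot Q^0(\cdot,\sigma(\emptyset))\le\hat V_c^M$. ∎

### 4.2 The Q-MPOMDP Bound

IO-Q-MPOMDP is POMDP value iteration with the optimistic back-projection [8, Eq. (11)]

$$
(B^{ao}\nu)(x)=\max_u\sum_{x'}P_u(x',o|x,a)\,\nu(x').
$$

With $\hat r_a(x)=\max_u r_u(x,a)$, it generates the vector sets $\mathcal V^h=\{0\}$ and

$$
\mathcal V^t=\Big\{\hat r_a+\sum_o B^{ao}\nu_o\;:\;a\text{ a local joint action},\ \nu_o\in\mathcal V^{t+1}\text{ for each }o\Big\}. \tag{5}
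$$

The bound is $\hat V_c^P=\max_{\nu\in\mathcal V^0}b^0\cdot\nu$.

In [8], this bound and the next are written out for rewards $R_c(x,a)$. In that case $r_u(x,a)=\hat r_a(x)=R_c(x,a)$, and our formulas are theirs. Solvers may also discard dominated vectors, which leaves both bounds unchanged (Appendix A).

**Theorem 2.** $V_c^{LO}\le\hat V_c^P$.

*Proof.* Working back from $|\omega|=h$, put $W_\omega=\hat r_a+\sum_oB^{ao}W_{\omega o}$ with $a=\sigma(\omega)$. By construction, $W_\omega\in\mathcal V^{|\omega|}$. Moreover, $W_\omega(x)$ is the right-hand side of (2) with the reward and each $o$-summand separately maximized over $u$. So $W$ is a certificate, and (3) gives $V_c^{LO}\le b^0\cdot W_\emptyset\le\hat V_c^P$. ∎

### 4.3 The Dec-POMDP Bound

IO-Q-Dec-POMDP applies the optimistic back-projection to vectors indexed by pairs $(x,\omega)$, using one decentralized decision rule per stage. A sequence of such rules is a decentralized local policy $\tau$. Its vectors are $\nu^\tau_\omega=0$ for $|\omega|=h$ and otherwise

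$$
\nu^\tau_\omega(x)=\max_u\Big[r_u(x,a)+\sum_o\sum_{x'}P_u(x',o|x,a)\,\nu^\tau_{\omega o}(x')\Big],\qquad a=\tau(\omega). \tag{6}
$$

The bound is $\hat V_c^D=\max_\tau b^0\cdot\nu^\tau_\emptyset$, taken over decentralized $\tau$.

Equation (12) of [8] leaves the sum over $o$ implicit. It is part of the sum over successor pairs $(x',\omega o)$, so it lies inside the maximum. Placing it outside could only increase the bound.

**Theorem 3.** $V_c^{LO}\le\hat V_c^D$.

*Proof.* The policy $\sigma$ is decentralized, and (6) makes $\nu^\sigma$ a certificate for it. Apply (3). ∎

### 4.4 Arbitrary Influences and Beliefs

The intermediate results of [8] are not needed for the global bound, but they too follow from Lemma 1.

An *influence-augmented SP* has states $(x,D)$, where $D$ records part of the local history. At each stage it draws $u$ from a given, possibly stage-dependent, influence $I(\cdot|D)$. It then draws $(x',o)$ from $P_u$ and updates $D$. Thus (1) holds for every influence and every local policy $\sigma$, decentralized or not.

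Start this process at stage $t$, from any belief over $(x,D)$ whose marginal on $x$ is $b$. Use Lemma 1 with horizon $h-t$ and the certificate from Theorem 2, whose construction works for any local policy. This gives

$$
\text{value of }\sigma\;\le\; b\cdot W_\emptyset\;\le\;\max_{\nu\in\mathcal V^t}b\cdot\nu .
$$

For a point-mass belief, the first inequality is Lemma 1 of [8]. Maximizing the left-hand side over $\sigma$ gives Theorem 2 of [8].

## 5. Global Upper Bounds

The last step is the same as in [8, Theorem 3].

**Theorem 4.** *Let $\mathcal C$ be a collection of SPs in which every reward function is modeled exactly once. For each $c\in\mathcal C$, let $\hat V_c^{IO}$ be any one of $\hat V_c^M$, $\hat V_c^P$ and $\hat V_c^D$. Then*

$$
V(\pi^*)\;\le\;\sum_{c\in\mathcal C}V_c^{LO}\;\le\;\sum_{c\in\mathcal C}\hat V_c^{IO}.
$$

*Proof.* By linearity of expectation, $V(\pi^*)=\sum_cV_c(\pi^*)$. Each term is at most $V_c^{LO}$, and Theorems 1–3 give $V_c^{LO}\le\hat V_c^{IO}$. ∎

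The proofs also cover a discount factor $\gamma$. Multiply each next-stage term in (2) and (4)–(6) by $\gamma$, and weight the stage-$t$ inequality in Lemma 1 by $\gamma^t$.

## 6. Comparison of the Bounds

Comparing (2) with (6), backward from $|\omega|=h$, shows that $\nu^\tau$ is the pointwise smallest certificate for $\tau$. The certificates in Theorems 1 and 2 can be built for every $\tau$, so

$$
\hat V_c^D\le\min\{\hat V_c^P,\hat V_c^M\}.
$$

Section 6.1 of [8] also states that $\hat V_c^P\le\hat V_c^M$. This holds when a single fixed optimistic model is solved, as in the comparison reported there. For the general back-projection it can fail, because (5) may select a different $u$ for each observation.

**Example 1.** Let $h=2$, and let the reward be $1$ at each stage. There is one binary factor, which a non-modeled agent sets through its action: $x'=u$. The only modeled agent has a single action and observes $o=x'$. Then $V_c^{LO}=\hat V_c^D=\hat V_c^M=2$. However, $\mathcal V^1$ contains only the all-ones vector $\mathbf 1$, and $B^{ao}\mathbf 1=\mathbf 1$ for both observations. Hence $\hat V_c^P=3$.

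This does not affect the validity of any bound. It does show that Theorem 1 cannot be deduced from Theorem 2 by ordering the two bounds.

## 7. Related Work

**Influence-optimistic bounds.** The bounds and the statements of Theorems 1–4 are due to Oliehoek, Spaan and Witwicki [8, 9]. We retain two ideas from their argument: following a fixed policy through the optimistic recursion, and dominating the actual influence by a maximum over $u$. Our contribution is to apply these ideas along trajectories of the original system, where one lemma serves all three bounds and no augmented model has to be justified.

**Influence-based abstraction.** Oliehoek, Witwicki and Kaelbling introduced this abstraction in [10] and gave the full proof of its losslessness in [11]. Congeduti, Mey and Oliehoek [2] bound the loss caused by approximate influences. These works aim to preserve best-response values, so they must predict the sources. A one-sided bound requires no such prediction.

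**Bellman inequalities.** Lemma 1 is a form of the classical argument that a function satisfying the Bellman inequalities dominates the expected return; see Blackwell [1] and Puterman [7]. We claim no novelty for that technique.

**Uncertain transition models.** Optimizing over a set of transition laws at each step is standard in bounded-parameter MDPs [4] and robust dynamic programming [5, 6]. Recursion (6) is an optimistic counterpart of robust controller evaluation on pairs of states and memory nodes, as used for example in [3]. Here the observation history plays the role of the memory.

## 8. Conclusions

The three influence-optimistic bounds are valid for one reason: each dominates a solution of the linear inequalities (2), and these inequalities telescope along any run of the full system. This also gives a way to validate new bounds. Any method that produces a certificate for every decentralized local policy yields an upper bound, namely the largest of the values $b^0\cdot W_\emptyset$, whether or not it solves the sub-problem exactly.

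## Appendix A. Pruning

Like the proof in [8], ours refers to the vector of an arbitrary policy, whereas an exact solver may prune such vectors. Since $B^{ao}$ is not linear, we check that pruning does not change the computed bound.

For a finite set of vectors $\mathcal V$, define its *envelope* by $e_{\mathcal V}(b)=\max_{\nu\in\mathcal V}b\cdot\nu$ for $b\ge0$. Exact pruning preserves the envelope on probability vectors and so, by scaling, on all $b\ge0$.

For a map $f$ from local states to source values, put $b_f(x')=\sum_xb(x)P_{f(x)}(x',o|x,a)\ge0$. The maximum in $B^{ao}$ is taken separately for each $x$, so $b\cdot B^{ao}\nu=\max_fb_f\cdot\nu$. Therefore

$$
e_{B^{ao}\mathcal V}(b)=\max_f\,e_{\mathcal V}(b_f).
$$

The other operations in (5) are sums of sets, which add envelopes, and unions, which take their maximum. The envelope produced by each operation thus depends only on the envelopes of its inputs. Pruning at any point leaves $\hat V_c^P=e_{\mathcal V^0}(b^0)$ unchanged.

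The same argument applies to (6), with $(x,\omega)$ in place of $x$. The reward then contributes, inside the maximum over $f$, a term that does not depend on $\nu$. Hence $\hat V_c^D$ is also unchanged. ∎
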